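# The Query Complexity of Clustering in Partially Labeled Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a large network and a few labeled nodes in each cluster, how much of the network must be read to classify one more node? We determine the exponent for the sparse stochastic block model with $N$ nodes, $K$ symmetric clusters, mean degree $d$ and edge correlation $\theta$. If $d\theta^4>1$, then $N^{\alpha+o(1)}$ adaptive queries are necessary and sufficient, where $\alpha=\log d/(2\log(d\theta^2))<1$. If $d\theta^4\le1$, then $N^{1-o(1)}$ queries are necessary, although clustering from the whole graph is possible whenever $d\theta^2>1$. The lower bounds place no restriction on running time. They also imply that no algorithm making $N^{1-\varepsilon}$ queries attains the Goemans–Williamson ratio for Max-Cut.

## I. Introduction

The stochastic block model (SBM) is the standard test case for clustering networked data. In its partially labeled version (PLSBM), the cluster assignments of a few nodes are known. Jung [1] gave conditions under which total variation minimization, run as message passing, extends these labels to the whole graph. That work pursues two goals: to use very few labels, down to one per cluster, and to scale to very large graphs. We ask how far any method can meet both.

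If the whole graph may be read, efficient clustering of a sparse SBM is possible above the Kesten–Stigum threshold $d\theta^2=1$ [2]–[5]. If a positive fraction of the nodes is labeled, a bounded neighborhood of a node already carries information about its cluster [6], [7]. With few labels, an algorithm has to search much further, and the natural measure of its cost is the number of adjacency lists it reads.

Sublinear algorithms for cluster structure look for collisions between searches started at different nodes. Collisions first appear after about $\sqrt N$ queries [8]. For well-connected clusters joined by a small fraction $\epsilon$ of the edges, $N^{1/2+O(\epsilon)}$ queries suffice [9]–[11]. The closest lower bound known to us is due to Chiplunkar et al. [11], who showed that $N^{1/2+\Omega(\epsilon)}$ queries are needed for a noisy parity problem on random regular graphs. These bounds do not identify the exponent, or the noise level at which sublinear algorithms cease to exist. The title of a recent preprint of Wan and Xu [12] also concerns the effect of noise on the $\sqrt N$ scale. We have not been able to consult its text and make no detailed comparison.

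Our algorithm is a version of the sphere comparison method of Abbe and Sandon [13], whose sufficient conditions already involve $d\theta^4$. The main work lies in the lower bound. For observations on a fixed graph, information percolation shows that a path of length $t$ contributes at most $\theta^{2t}$ [14], [15]. An adaptive algorithm, however, chooses where to look using the noisy evidence it has already seen. We control this dependence by repeatedly doubling the number of copies of the hidden labels. Each doubling reduces the possible gain from adaptivity by a power of $N$. The doubling step uses a correlation inequality of Ruozzi [16].

The paper contributes:

- the exact exponent of the query complexity of clustering with few labels, and of detecting clusters without labels;
- the threshold $d\theta^4=1$ for clustering with $N^{1-\Omega(1)}$ queries;
- an $N^{1-o(1)}$ query lower bound for approximating Max-Cut within a factor $0.878$. The best ratio we know of with a comparable lower bound is $16/17+\varepsilon$ [17].

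**Notation.** Logarithms are natural and $\ell:=\log N$. Asymptotics refer to $N\to\infty$ with fixed model parameters, and w.h.p. means with probability $1-o(1)$. Clusters are indexed by the cyclic group $\mathbb Z_K$.

## II. Problem Formulation

Fix $K\ge2$ and distinct numbers $a,b>0$. The graph $\mathcal G$ has nodes $1,\dots,N$ with cluster assignments $c_i\in\mathbb Z_K$. A known set $\mathcal M$ contains $S$ nodes of each cluster, and their assignments are given. All other assignments are independent and uniform. Given the assignments, edges are independent, with probability $p_{\rm in}=a/N$ inside a cluster and $p_{\rm out}=b/N$ between clusters. Put
$$d:=\frac{a+(K-1)b}{K},\qquad \theta:=\frac{a-b}{Kd}.$$
Then $0<|\theta|<1$, and nodes in clusters $z,z'$ are joined with probability
$$p(z,z')=\frac dN\Psi_0(z,z'),\qquad \Psi_0(z,z'):=1+\theta\,(K\mathbf 1\{z=z'\}-1).$$
We assume that $d>1$ and that the parameters are known.

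A *query* names a node and returns its entire list of neighbors. An algorithm may be randomized and may choose each query after seeing all earlier answers. We consider two tasks.

In *classification*, the algorithm is given a target node outside $\mathcal M$ and guesses its assignment. Its *accuracy* is the probability of a correct guess. Random guessing has accuracy $1/K$.

In *detection*, there are no labels, and the graph is drawn either from the SBM or from the Erdős–Rényi model $G(N,d/N)$. The *advantage* of an algorithm is the difference between its acceptance probabilities in the two cases.

## III. Sphere Comparison

Suppose $d\theta^4>1$, and let $r$ be the least integer with $(d\theta^2)^{2r}\ge N\log N$. The algorithm grows disjoint spheres of radius $r$ around several nodes. It then compares the number of edges between two spheres with the number expected in the absence of clusters.

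**Algorithm 1 (sphere comparison).**

*Input:* distinct source nodes $i_1,\dots,i_m$.

1. Set $U_{j,0}:=\{i_j\}$ and mark the sources as reached.
2. For $t=0,\dots,r-1$, and within each round for $j=1,\dots,m$, query all nodes of $U_{j,t}$. Let $U_{j,t+1}$ consist of their unreached neighbors, and mark these as reached.
3. Query all nodes of the sets $U_{j,r}$. For $j\ne k$, count the number $E_{jk}$ of edges between $U_{j,r}$ and $U_{k,r}$.

*Output:*
$$X_{jk}:=\frac{(N/d)E_{jk}-|U_{j,r}|\,|U_{k,r}|}{K\theta\,(d\theta)^{2r}}.$$

The algorithm aborts if it would exceed $m\ell^2d^r$ queries. A positive value of $X_{jk}$ is evidence that $i_j$ and $i_k$ share a cluster.

## IV. How Many Queries Are Needed?

The following theorem shows that Algorithm 1 has the best possible exponent. Its proof occupies the remainder of this section.

**Theorem 1.** *Let $1\le S\le N^{o(1)}$, and define*
$$\alpha:=\begin{cases}\dfrac{\log d}{2\log(d\theta^2)}&\text{if } d\theta^4>1,\\[2mm] 1&\text{if } d\theta^4\le1.\end{cases}$$

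*(a) For every $\varepsilon>0$, an algorithm making at most $N^{\alpha-\varepsilon}$ queries has classification accuracy at most $1/K+o(1)$ and detection advantage $o(1)$.*

*(b) If $d\theta^4>1$, then $\alpha<1$, and $N^{\alpha+o(1)}$ queries suffice for accuracy $1/K+\Omega(1)$ and for advantage $1-o(1)$.*

*(c) If in addition $K=2$ and $S\to\infty$, then $N^{\alpha+o(1)}$ queries suffice to come within $o(1)$ of the best accuracy achievable from the whole graph.*

For (a), we first simulate the algorithm in a simpler experiment. We then show that the graph explored in this experiment has few paths, when a path of length $t$ has weight slightly above $\theta^{2t}$. Finally, we show that this property forces the observations to be uninformative.

Fix $\varepsilon\in(0,\alpha)$ and put $Q:=\lfloor N^{\alpha-\varepsilon}\rfloor$. Let $R:=KS+1$ for classification and $R:=0$ for detection, and set
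$$M:=R+\lceil2\ell^2Q\rceil,\qquad q:=Kd/N.$$
Choose $D>d$ and $\rho\in(\theta^2,1)$ so close to $d$ and $\theta^2$ that
$$\beta:=\max\Big\{\frac12,\frac{\log(D\rho)}{\log D}\Big\}$$
satisfies $2\beta(\alpha-\varepsilon)<1$. There is then a constant $\delta>0$ such that, for large $N$,
$$M\le M^{2\beta}\le N^{1-3\delta}.\tag{1}$$

### A. Reduction to a growing forest

**Definition 2.** In the *forest experiment*, a strategy creates sites $u=1,\dots,M$ in order. Using its earlier observations, it either makes $u$ a root or assigns it a parent among the earlier sites. The first $R$ sites are roots. After creating $u$, it observes $\xi_{uv}\in\mathbb Z_K\cup\{\emptyset\}$ for every $v<u$.

- Under the *null law* $\mathrm P_0$, the observations are independent. Each $s\in\mathbb Z_K$ has probability $q/K$, and $\emptyset$ has probability $1-q$.
- Under the *planted law* $\mathrm P_{\mathbf z}$, where $\mathbf z\in\mathbb Z_K^R$, each site has a hidden state $x_u\in\mathbb Z_K$. The first $R$ states equal $\mathbf z$, and later roots are uniform. A child of $v$ has state $x$ with probability $\Psi_0(x,x_v)/K$. Given the states, the new observations are drawn independently, with $\xi_{uv}=s$ having probability $(q/K)\Psi_0(x_u,x_v+s)$ and $\emptyset$ having probability $1-q$.

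A pair with $\xi_{uv}\ne\emptyset$ is a *collision*. Let $\Gamma$ be the multigraph formed by the forest edges and the collisions. Each edge $e$ has a *shift* $s_e$, equal to $0$ for a forest edge and to $\xi_{uv}$ for a collision.

**Proposition 1.** *Every algorithm making $Q$ queries is simulated, up to total variation error $o(1)$, by a randomized strategy. Under $\mathrm P_0$ the simulated graph is $G(N,d/N)$. Under $\mathrm P_{\mathbf z}$ it is the block model in which the labeled nodes and the target have assignments $\mathbf z$. Under each law, w.h.p. every site has, for every $t$, at most*
$$n_t:=\min\{M,\ell^4D^t\}\tag{2}$$
*descendants exactly $t$ generations below it.*

*Proof.* Call a node *discovered* if it is labeled, is the target, or has appeared in a query or an answer. We represent each discovered node by a site $u$ and a known offset $o_u\in\mathbb Z_K$. Its assignment is $x_u+o_u$. The first $R$ sites have offset zero.

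To *test* two sites $u>v$, check whether $\xi_{uv}=o_v-o_u$. The test is positive with probability $p(x_u+o_u,x_v+o_v)$ under $\mathrm P_{\mathbf z}$, and with probability $d/N$ under $\mathrm P_0$.

A *fresh draw* creates a site with a uniform offset and tests it against all nodes whose queries have already been answered. If any test is positive, the site is discarded and the attempt is repeated. Discarded sites remain in the forest but never receive children.

The first query to a node $i$ is answered as follows. Its edges to previously queried nodes are already known.

1. If $i$ was undiscovered, represent it by a fresh draw made with roots.
2. Test $i$ against every other discovered, unqueried node. Report an edge for each positive test.
3. For each undiscovered node $j$, independently with probability $q$, make a fresh draw with children of the site of $i$. If the resulting offset equals that of $i$, report $j$ as a neighbor and represent it by this site. Otherwise discard the site.

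In the block model, given the earlier answers and the assignments of the discovered nodes, the undiscovered assignments are independent with law
$$\pi(z)\propto\prod_{j\text{ previously queried}}(1-p(c_j,z)).$$
A fresh draw is rejection sampling from $\pi$. In step 3, given the drawn assignment $z$, the offsets agree with probability $\Psi_0(c_i,z)/K$. Thus $j$ becomes a neighbor with assignment $z$ with probability $\pi(z)p(c_i,z)$, as required. No pair of sites is tested twice, so the simulation is exact. Under $\mathrm P_0$ it reports independent edges with probability $d/N$.

An attempt fails with probability at most $qQ=o(1)$. Hence w.h.p. each query makes at most $\ell$ draws in step 3, and each draw uses at most $\ell$ sites. So $M$ sites suffice. We abort otherwise, and we fill unused positions with roots.

Since $\pi(z)=(1+o(1))/K$, the number of children retained by a query is conditionally dominated by $\mathrm{Bin}(N,D/N)$. Let $Z_t$ be the generation sizes of a branching process with this offspring law. Iterating
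$$\mathrm Ee^{sZ_t}\le\mathrm Ee^{D(e^s-1)Z_{t-1}}$$
gives $\mathrm E\exp(cZ_t/D^t)\le e^{2c}$ for a small constant $c>0$. By a union bound, w.h.p. every site has at most $\ell^2D^t$ retained descendants in generation $t$, for all $t\le M$. Including discarded sites costs a further factor $\ell^2$. ∎

### B. The explored graph has few paths

**Definition 3.** Put $V:=N^{1-2\delta}$. The graph $\Gamma$ is *good* if
$$\sum_{\text{paths }P}\rho^{|P|}\le V\qquad\text{and}\qquad\sum_{\text{cycles }C}\rho^{|C|}\le1 .$$
Here $|\cdot|$ counts edges, and paths are self-avoiding and may have length zero.

**Proposition 2.** *For the strategy of Proposition 1, $\Gamma$ is good w.h.p. under $\mathrm P_0$ and under every $\mathrm P_{\mathbf z}$.*

*Proof.* Reveal the observations one at a time. Under each law, every pair collides with conditional probability $q$. Suppose some pairs are selected just before being revealed, and $X$ of them collide. Markov's inequality, applied to the first $B$ selected pairs, gives
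$$\mathrm P\{X\ge y,\ \text{at most $B$ pairs are selected}\}\le\min\{qB/y,\ e^{2qB-y}\}.\tag{3}$$

*Step 1: collisions are sparse in every subtree.* Call the two ends of a collision edge its *ports*. For a fixed site and a fixed $t$, select the pairs having a member $t$ generations below that site. By (2), (3) and a union bound, w.h.p. every site has at most
$$m_t:=4qMn_t+2\ell^2$$
ports $t$ generations below it, for every $t$. In particular, $\Gamma$ has maximum degree $O(\ell^4)$.

*Step 2: no short path contains many collisions.* Put
$$L:=\lceil(\log\ell)^2\rceil,\qquad k:=\lceil1/\delta\rceil,\qquad \Lambda:=k(L+1).$$
By the degree bound, balls of radius $\Lambda$ contain $N^{o(1)}$ sites. Let $A_h$ be the set of endpoints of paths of length at most $\Lambda$ with exactly $h$ collisions. These sets grow as the experiment proceeds. We claim that w.h.p.
$$|A_h|\le N^{o(1)}M(qM)^h\qquad(0\le h\le k).$$

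The case $h=0$ is clear. For $h\ge1$, consider the last collision revealed on such a path. The forest segments between the collisions of the path already exist at that moment, since they consist of ancestors of existing sites. Hence the two ends of the last collision already lie in $A_j$ and $A_{h-1-j}$ for some $j$.

Select all pairs having this property when they are revealed. By induction there are at most $N^{o(1)}M^2(qM)^{h-1}$ of them. By (3), w.h.p. at most $N^{o(1)}M(qM)^h$ of them collide. Every site of $A_h$ is within distance $\Lambda$ of one of these collisions, which proves the claim.

By (1), $A_k$ is empty. Therefore no path contains $k$ consecutive collisions separated only by forest segments of length at most $L$.

*Step 3: the sum over paths.* Let $B_t$ be the $0$–$1$ matrix, with rows indexed by sites and columns by ports, recording that a port lies $t$ generations below a site. Define $C_t$ likewise with sites in place of ports. The rows of each matrix have disjoint supports, so the operator norms satisfy $\|B_t\|\le\sqrt{m_t}$ and $\|C_t\|\le\sqrt{n_t}$.

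We have $\rho\le D^{\beta-1}$. Splitting the first sum below at $t=\log_DM$, and then using (1), gives
$$\sigma_0:=\sum_t\rho^t\sqrt{n_t}\le N^{o(1)}M^{\beta-1/2},$$
$$\sigma_1:=\sum_t\rho^t\sqrt{m_t}\le2\sqrt{qM}\,\sigma_0+O(\ell)=O(\ell).$$

Consider the matrix indexed by ports with entries $\rho^{\rm dist}$, where distance is measured in the forest. Split it into $G_{\rm short}+G_{\rm long}$ according to whether the distance is at most $L$. A forest path climbs to a common ancestor and then descends. So the two parts are bounded entrywise by the sums of $\rho^{t+t'}B_t^{\mathsf T}B_{t'}$ over $t+t'\le L$ and over $t+t'>L$, respectively. Consequently
$$\|G_{\rm short}\|\le\sigma_1^2,\qquad \|G_{\rm long}\|\le2\sigma_1\sum_{t>L/2}\rho^t\sqrt{m_t}=O(N^{-\delta}+\ell^2\rho^{L/2}).$$
The last bound is smaller than every fixed inverse power of $\ell$.

For a port $e$, let $\chi_e:=\sum_u\rho^{{\rm dist}(e,u)}$, the sum running over sites. The same argument gives $\|\chi\|\le\sqrt M\sigma_0\sigma_1$. It also bounds the total weight of paths without collisions by $M\sigma_0^2$.

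Let $J$ be the permutation matrix exchanging the two ports of each collision. The remaining paths have total weight at most
$$\sum_{h\ge0}\ \sum_{G_1,\dots,G_h}\chi^{\mathsf T}JG_1J\cdots G_hJ\chi,$$
where each $G_i$ is $G_{\rm short}$ or $G_{\rm long}$. By Step 2, only words with fewer than $k$ consecutive short factors are needed. With $U:=\sum_{i<k}\sigma_1^{2i}=\ell^{O(1)}$, the total weight of all paths is at most
$$M\sigma_0^2+\|\chi\|^2\,U\sum_{j\ge0}(U\|G_{\rm long}\|)^j\le N^{o(1)}M^{2\beta}\le V.$$

*Step 4: the sum over cycles.* Every cycle is created when a collision closes an existing path. As long as the paths have total weight at most $V$, the expected total weight of the cycles created is at most $qV=o(1)$. Markov's inequality and Step 3 finish the proof. ∎

### C. Adaptive observations on a good graph are uninformative

We will bound the second moment of the likelihood ratio. The induction requires a class of models that is closed under the doubling step.

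**Definition 4.** A *channel* $\mathsf C=(\mathcal X,\mu,\Psi)$ consists of:

- a finite set $\mathcal X$ with an action $x\mapsto x+s$ of $\mathbb Z_K$;
- a positive invariant probability distribution $\mu$ on $\mathcal X$;
- a positive symmetric function $\Psi$ with $\Psi(x+s,x'+s)=\Psi(x,x')$ and $\sum_{x'}\mu(x')\Psi(x,x')=1$.

Its transition operator $f\mapsto\sum_{x'}\mu(x')\Psi(\cdot,x')f(x')$ is self-adjoint on $L^2(\mu)$. The channel is *admissible* if this operator has norm less than $\sqrt\rho$ on centered functions, and norm less than $\rho$ on centered invariant functions. Channels never depend on $N$.

The channel $\mathsf C_0:=(\mathbb Z_K,\text{uniform},\Psi_0)$ is admissible, since the first norm is $|\theta|$ and all invariant functions are constant.

A product of two admissible channels, with the diagonal action, is admissible. Indeed, a centered function splits orthogonally into a function of the first coordinate, a function of the second, and a function centered in both. This splitting respects invariance, and the operator has norm less than $\rho$ on the third part.

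For a channel $\mathsf C$ and a function $F$ on $\mathcal X^M$, define
$$Z_{\mathsf C}(F):=\mathrm E_{x\sim\mu^{\otimes M}}\Big[F(x)\prod_{e=uv\in\Gamma,\ u>v}\Psi(x_u,x_v+s_e)\Big].$$

We use Ruozzi's theorem that the Bethe approximation is a lower bound for attractive binary models [16]. It has the following form. On a finite loopless multigraph, let $f_u$ and $f_e$ be positive functions of spins $y_u\in\{\pm1\}$, with
$$f_e(+,+)f_e(-,-)\ge f_e(+,-)f_e(-,+).\tag{4}$$
Let $\nu_u$ be distributions on $\{\pm1\}$, and for $e=uv$ let $\omega_e$ be a distribution with marginals $\nu_u,\nu_v$. Then
$$\log\sum_y\prod_uf_u\prod_ef_e\ \ge\ \sum_u\mathrm E_{\nu_u}\log\frac{f_u}{\nu_u}+\sum_{e=uv}\mathrm E_{\omega_e}\log\frac{f_e\nu_u\nu_v}{\omega_e}.\tag{5}$$

The next proposition is the doubling step. It holds for every good graph and every choice of shifts, so it is unaffected by how they were obtained.

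**Proposition 3.** *Let $\mathsf C$ be admissible, and let $\varphi$ be a real, centered, invariant eigenfunction with eigenvalue $\lambda>0$. Put $T:=\sum_u\varphi(x_u)$. There are an admissible channel $\mathsf C'$ and a constant $c>0$, depending only on $\mathsf C$, $\varphi$ and $\rho$, such that for every good $\Gamma$ and $0\le\tau\le c/V$,*
$$Z_{\mathsf C}(e^{\tau T^2})\le2\,Z_{\mathsf C'}(1)^{1/2}.$$

*Proof.* We attach to each state an auxiliary spin that is weakly correlated with $\varphi$. For a small constant $\eta>0$, let
$$\nu(y|x):=\frac{1+\eta y\varphi(x)}2,\qquad \omega(y,y'|x,x'):=\frac{1+\lambda yy'+\eta y\varphi(x)+\eta y'\varphi(x')}4 .$$
The marginals of $\omega$ are $\nu(\cdot|x)$ and $\nu(\cdot|x')$. Since $0<\lambda<1$, the function $\omega$ is positive and satisfies (4) when $\eta$ is small.

*The new channel.* Let $\mu(x|y):=2\mu(x)\nu(y|x)$, which is a probability distribution in $x$. Put
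$$\kappa(x,y;x',y'):=\frac{\Psi(x,x')\,\omega(y,y'|x,x')}{\nu(y|x)\,\nu(y'|x')\,(1+\lambda yy')}.$$
The eigenvalue equation gives
$$\sum_{x'}\mu(x')\Psi(x,x')\,\omega(y,y'|x,x')=\nu(y|x)\,\frac{1+\lambda yy'}2 .$$
Equivalently, $\sum_{x'}\mu(x'|y')\kappa(x,y;x',y')=1$. We therefore obtain a channel $\mathsf C'$ on triples $(x,y,\tilde x)$, with shifts acting on $x$ and $\tilde x$, by setting
$$\mu':=\tfrac12\mu(x|y)\mu(\tilde x|y),\qquad \Psi':=(1+\lambda yy')\,\kappa(x,y;x',y')\,\kappa(\tilde x,y;\tilde x',y').$$
At $\eta=0$, this is the product of two copies of $\mathsf C$ and the binary channel $1+\lambda yy'$ with trivial action. All three are admissible, because $\lambda<\rho$. By continuity, $\mathsf C'$ is admissible for small $\eta$. Fix such an $\eta$.

*Transfer to the auxiliary spins.* Put $Y:=\sum_uy_u$. Fix $x\in\mathcal X^M$ and $h\in\mathbb R$, and write $\nu_u=\nu(\cdot|x_u)$ and $\omega_e=\omega(\cdot,\cdot|x_u,x_v)$. The shifts do not affect these distributions, since $\varphi$ is invariant. Apply (5) with $f_u=\nu_ue^{hy_u}$ and $f_e=\omega_e/(\nu_u\nu_v)$. This gives
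$$e^{h\eta T}\le\sum_ye^{hY}\prod_u\nu_u\prod_{e=uv}\frac{\omega_e}{\nu_u\nu_v}.$$
Average over a centered Gaussian $h$ of variance $2\tau/\eta^2$, and substitute into $Z_{\mathsf C}$. With $y$ uniform on $\{\pm1\}^M$, we get
$$Z_{\mathsf C}(e^{\tau T^2})\le\mathrm E_y\big[e^{\tau Y^2/\eta^2}I(y)G(y)\big],$$
where
$$I(y):=\prod_{e=uv}(1+\lambda y_uy_v),\qquad G(y):=\mathrm E_{x\sim\otimes_u\mu(\cdot|y_u)}\prod_{e=uv}\kappa(x_u,y_u;x_v+s_e,y_v).$$
By construction, $\mathrm E_y[IG^2]=Z_{\mathsf C'}(1)$. The Cauchy–Schwarz inequality now yields
$$Z_{\mathsf C}(e^{\tau T^2})^2\le Z_{\mathsf C'}(1)\ \mathrm E_y\big[e^{2\tau Y^2/\eta^2}I(y)\big].\tag{6}$$

*The auxiliary spins.* For an edge set $F$, let $\partial F$ be its set of sites of odd degree. Expanding $I$ gives
$$\mathrm E_y[e^{hY}I(y)]=(\cosh h)^M\sum_{F\subseteq\Gamma}\lambda^{|F|}(\tanh h)^{|\partial F|}.$$
Every $F$ is an edge-disjoint union of cycles and $|\partial F|/2$ paths. Since $\Gamma$ is good, the right side is at most
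$$\exp\Big(\frac{Mh^2}2+\sum_C\rho^{|C|}+h^2\sum_{|P|\ge1}\rho^{|P|}\Big)\le e^{1+Vh^2}.$$
Average over a centered Gaussian $h$ of variance $4\tau/\eta^2$. For $\tau\le\eta^2/(16V)$, the last factor of (6) is then at most $e\sqrt2<4$. ∎

**Proposition 4.** *Let $\mathcal L:=d\mathrm P_{\mathbf z}/d\mathrm P_0$ be the likelihood ratio of the observations. Uniformly over strategies and over $\mathbf z$,*
$$\mathrm E_0[\mathbf 1_{\rm good}\,\mathcal L^2]\le1+o(1).$$

*Proof.* It suffices to treat deterministic strategies. For an admissible channel $\mathsf C$, put
$$\bar\Psi(x,x'):=\frac1K\sum_s\Psi(x,x'+s),\qquad \Phi(x):=\sum_{v<u}\log\big(1-q+q\bar\Psi(x_u,x_v)\big).$$
Let $w\ge0$ be a function of the first $R$ states with mean one under $\mu^{\otimes R}$. Then
$$\mathrm E_0Z_{\mathsf C}(we^{-\Phi})=1.\tag{7}$$
To see this, remove the sites in reverse order. Averaging over the observations of the last site cancels its factors in $e^{-\Phi}$. Its parent is determined by earlier observations, so averaging over its state then removes its forest edge. For the first $R$ sites, average over all their observations first, leaving the mean of $w$.

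Identity (7) defines a probability measure on observations and states. Jensen's inequality for this measure gives, for $H:=N^\delta$,
$$\mathrm E_0[\mathbf 1_{\rm good}Z_{\mathsf C}(w)]\le\Big(\mathrm E_0\big[\mathbf 1_{\rm good}Z_{\mathsf C}(we^{(H-1)\Phi})\big]\Big)^{1/H}.\tag{8}$$

Let $\varphi_j$ be a real orthonormal eigenbasis of the centered invariant functions, with eigenvalues $\lambda_j$. Then $\bar\Psi-1=\sum_j\lambda_j\varphi_j\otimes\varphi_j$. Let $\lambda_1,\dots,\lambda_m$ be the positive eigenvalues, and put $T_j:=\sum_u\varphi_j(x_u)$. Using $\log(1+y)\le y$, we find
$$\Phi\le\frac q2\sum_{j\le m}T_j^2+O(qM).$$
Since $HqM=o(1)$, for large $N$ we have
$$e^{(H-1)\Phi}\le2+2\sum_{j\le m}e^{\tau T_j^2},\qquad\tau:=\frac{mHq}2=o(1/V).$$
Apply Proposition 3 to each $\varphi_j$ with $j\le m$, obtaining admissible channels $\mathsf C_j'$. Write
$$A(\mathsf C):=\log\max\{1,\ \mathrm E_0[\mathbf 1_{\rm good}Z_{\mathsf C}(1)]\}.$$
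Then (8) and the Cauchy–Schwarz inequality give
$$\log\mathrm E_0[\mathbf 1_{\rm good}Z_{\mathsf C}(w)]\le N^{-\delta}\Big(\log\max w+O(1)+\max_{j\le m}A(\mathsf C_j')\Big).\tag{9}$$
An empty maximum is zero. The implicit constants depend on the channel but not on the strategy.

By (7) and $\Phi=O(qM^2)$, every admissible channel has $A(\mathsf C)=O(N)$. Using (9) with $w=1$, induction on $i$ shows that every admissible channel has
$$A(\mathsf C)=O(N^{1-i\delta}+N^{-\delta}).$$
Taking a fixed $i>1/\delta$ gives $A(\mathsf C)=o(1)$.

Finally, $\mathcal L=Z_{\mathsf C_0}(w_{\mathbf z})$, where $w_{\mathbf z}:=K^R\mathbf 1\{(x_1,\dots,x_R)=\mathbf z\}$. Hence $\mathcal L^2=Z_{\mathsf C_0\times\mathsf C_0}(w_{\mathbf z}\otimes w_{\mathbf z})$. One more application of (9) gives
$$\log\mathrm E_0[\mathbf 1_{\rm good}\mathcal L^2]\le N^{-\delta}(2R\log K+O(1))=o(1).\qquad∎$$

*Proof of Theorem 1(a).* Regard the coins of the simulating strategy as part of the observations. Propositions 2 and 4 give
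$$\mathrm E_0(\mathbf 1_{\rm good}\mathcal L-1)^2=\mathrm E_0[\mathbf 1_{\rm good}\mathcal L^2]-2\,\mathrm P_{\mathbf z}\{\text{good}\}+1=o(1).$$
Together with $\mathrm P_{\mathbf z}\{\text{not good}\}=o(1)$, this implies $\mathrm E_0|\mathcal L-1|=o(1)$. By Proposition 1, the law of the algorithm's output is within $o(1)$ in total variation of its law on $G(N,d/N)$. This proves the claim for detection. For classification, the comparison holds for each assignment of the target, and the null law does not depend on that assignment. The accuracy is therefore at most $1/K+o(1)$. ∎

### D. Analysis of sphere comparison

Assume now that $d\theta^4>1$. Then $\alpha<1$ and $d^r=N^{\alpha+o(1)}$. For $z\in\mathbb Z_K$, let $\mathbf v_z\in\mathbb R^K$ have entries $\mathbf 1\{z'=z\}-1/K$.

Bounded neighborhoods in the SBM converge to a branching process in which a node of type $z$ has $\mathrm{Poisson}(d\Psi_0(z,z')/K)$ children of type $z'$. In this process,
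$$(d\theta)^{-t}\sum_{i\text{ in generation }t}\mathbf v_{c_i}$$
is the Kesten–Stigum martingale [18]. Its increments have variance $O((d\theta^2)^{-t})$. It therefore converges in $L^2$ to a vector $W$, whose mean is $\mathbf v_z$ when the root has type $z$.

**Proposition 5.** *Fix $m$ and the assignments of the sources. In the block model, the outputs $X_{jk}$ of Algorithm 1 converge jointly in distribution to $\langle W_j,W_k\rangle$, where the $W_j$ are independent martingale limits with root types $c_{i_j}$. In $G(N,d/N)$ they converge to zero in probability.*

*Proof.* Condition on all assignments. W.h.p. the cluster sizes are $N/K+O(\ell\sqrt N)$. Put $\mathbf a_{j,t}:=\sum_{i\in U_{j,t}}\mathbf v_{c_i}$. For the analysis, stop the process if some sphere has $|U_{j,t}|>\ell d^t$ or $\|\mathbf a_{j,t}\|>\ell|d\theta|^t$.

Before this stopping time, when $U_{j,t}$ is queried, each cluster contains
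$$N'/K+O(\ell\sqrt N+\ell|d\theta|^t)$$
unreached nodes, where $N'=N-O(\ell d^t)$. Those in cluster $z$ join the next sphere independently, with probability
$$1-e^{-d|U_{j,t}|/N}+\Big(1+O\Big(\frac{|U_{j,t}|}N\Big)\Big)\frac{Kd\theta}N\,\mathbf a_{j,t}(z)+O\Big(\frac{|U_{j,t}|}{N^2}\Big).$$
The term $1-e^{-d|U_{j,t}|/N}$ does not depend on $z$. Subtracting the average over $z$ from the expected counts gives
$$\mathrm E[\mathbf a_{j,t+1}\mid\text{past}]=d\theta\,\mathbf a_{j,t}+O\Big(\frac{\ell^2d^t}{\sqrt N}+\frac{\ell^2d^t|d\theta|^t}N\Big).$$
After division by $|d\theta|^t$, the error is $N^{-\Omega(1)}$ uniformly in $t\le r$. This follows from $d^r=N^{\alpha+o(1)}$ and $\theta^{-2r}=d^r/(d\theta^2)^r\le\sqrt N$.

The conditional variance of $\mathbf a_{j,t+1}$ is $O(|U_{j,t}|)$. Also, $|U_{j,t}|/d^t$ is a supermartingale up to a factor $1+O(\ell/\sqrt N)$ per step. Thus the stopped process $(d\theta)^{-t}\mathbf a_{j,t}$ differs by $o(1)$ from a martingale whose increments have variance $O((d\theta^2)^{-t})$.

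The maximal inequalities show that stopping has probability $o(1)$. The variance bound shows that $(d\theta)^{-r}\mathbf a_{j,r}-(d\theta)^{-t}\mathbf a_{j,t}\to0$ in probability, as $N\to\infty$ and then $t\to\infty$. For fixed $t$, the spheres converge to the generations of independent branching processes. Hence the vectors $(d\theta)^{-r}\mathbf a_{j,r}$ converge jointly in distribution to the $W_j$.

No pair of nodes in the final spheres is examined before step 3. Conditionally on the past, $E_{jk}$ therefore has mean
$$\frac dN\big(|U_{j,r}|\,|U_{k,r}|+K\theta\langle\mathbf a_{j,r},\mathbf a_{k,r}\rangle\big)$$
and variance $O(|U_{j,r}||U_{k,r}|/N)$. Its fluctuation contributes $O(\sqrt N/(d\theta^2)^r)=o(1)$ to $X_{jk}$ in probability. In $G(N,d/N)$ the same computation applies, without the inner product term. ∎

*Proof of Theorem 1(b).* Use as sources the target and one labeled node from each cluster. Let $X_z$ compare the target with the labeled node of cluster $z$. If the target has assignment $c$, the limit of $X_z$ has mean $\mathbf 1\{z=c\}-1/K$.

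Clip $X_z$ to $[-B,B]$, obtaining $\tilde X_z$. For a large constant $B$, the limiting mean of $\tilde X_c$ exceeds that of every other $\tilde X_z$ by at least $1/2$. Pick $z$ uniformly and output it with probability $P_z:=(1+\tilde X_z/B)/2$. Otherwise guess uniformly. The accuracy is
$$\frac1K+\frac1K\,\mathrm E\Big[P_c-\frac1K\sum_zP_z\Big]=\frac1K+\Omega(1).$$

For detection, take $m$ disjoint pairs of sources and accept if some pair has $|X_{jk}|>\gamma$. For a small constant $\gamma>0$, these events are asymptotically independent in the SBM and have probabilities bounded away from zero. In $G(N,d/N)$ they have probability $o(1)$. Let $m\to\infty$ sufficiently slowly. ∎

*Proof of Theorem 1(c).* Let $p^*$ be the limit, as $t\to\infty$, of the optimal probability of guessing the root type of the branching process from the tree and the types in generation $t$. We use two published facts.

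- In the two-cluster SBM, the optimal accuracy given the whole graph and all assignments at distance at least $t$ from the target tends to $p^*$, as $N\to\infty$ and then $t\to\infty$ [19].
- The limit $p^*$ is unchanged if each type in generation $t$ is observed through an independent binary symmetric channel with a fixed flip probability below $1/2$, provided $d\theta^2>1$ [20].

W.h.p. no labeled node lies within a fixed distance of the target. So the first fact bounds the accuracy of every algorithm by $p^*+o(1)$.

To attain this bound, identify the two types with $\pm1$ and write $W=w\mathbf v_+$, so that the mean of $w$ is the root type. Explore the neighborhood of the target to depth $t$ and mark it as reached. Run Algorithm 1 from the nodes at depth $t$ and from $m$ labeled nodes of type $+$. Removing a bounded number of nodes does not affect the proof of Proposition 5.

For a node $j$ at depth $t$, let $\bar X_j$ be the average of its comparisons with the labeled sources. As $N\to\infty$ and then $m\to\infty$, the $\bar X_j$ converge jointly to the variables $w_j/2$, which are independent given the types. Draw random signs with means $\tanh(\gamma\bar X_j)$. For a small constant $\gamma>0$, their limits are the types observed through independent binary symmetric channels with flip probability below $1/2$.

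Apply the optimal tree estimator to these signs. By the second fact, its accuracy tends to $p^*$ when $t$ and $m$ grow sufficiently slowly. The number of queries remains $N^{\alpha+o(1)}$. ∎

Theorem 1 leaves open the factor $N^{o(1)}$ and the case of polynomially many labels.

## V. A Numerical Example: Max-Cut

The largest total variation of a $0$–$1$ signal on a graph is its maximum cut. In polynomial time it can be approximated within the factor $0.87856\ldots$ [21]. One choice of parameters in Theorem 1 shows that this is impossible with $N^{1-\varepsilon}$ queries.

**Corollary 5.** *There is a constant $\Delta$ with the following property. Suppose that, on every $N$-node graph of maximum degree at most $\Delta$, an algorithm returns with probability at least $2/3$ a number between $0.878\,\mathrm{MaxCut}$ and $\mathrm{MaxCut}$. Then it makes $N^{1-o(1)}$ queries in the worst case.*

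*Proof.* Take $K=2$, $d=144$ and $\theta=-1/\sqrt{12}$, so that $d\theta^4=1$ and $\alpha=1$. In the SBM, the planted partition w.h.p. cuts
$$\big(36(1+1/\sqrt{12})+o(1)\big)N>46.39\,N$$
edges.

We bound the maximum cut of $G(N,d/N)$ by a standard interpolation [22], [23]. For $u\in[0,1]$, take $\mathrm{Poisson}(udN/2)$ edges with independent uniform endpoints. Let $g_i$ be independent standard Gaussians, and put
$$F(u):=\frac1N\,\mathrm E\log\sum_{\sigma\in\{\pm1\}^N}\exp\Big(-\gamma\sum_{\text{edges }ij}\sigma_i\sigma_j+s\sqrt{1-u}\sum_ig_i\sigma_i\Big).$$
Let $t:=\tanh\gamma$. Let $R_k:=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^k$ for independent samples from the Gibbs measure. Poisson differentiation and Gaussian integration by parts give
$$F'(u)=\frac d2\Big(\log\cosh\gamma-\sum_{k\ge1}\frac{t^k}k\mathrm ER_k^2\Big)-\frac{s^2}2(1-\mathrm ER_2).$$
Keeping only the term $k=2$ and completing the square,
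$$F'(u)\le\frac d2\log\cosh\gamma-\frac{s^2}2+\frac{s^4}{4dt^2}.$$
Since $\int_0^\infty\log(1+e^{-2x})\,dx=\pi^2/24$, we also have
$$F(0)=\mathrm E\log(2\cosh sg_1)\le\sqrt{2/\pi}\,\Big(s+\frac{\pi^2}{24s}\Big).$$

Choose $t=1/4$ and $s=5/2$. Then $\gamma>0.2554$ and
$$F(1)\le2.1260+2.3234-3.125+1.0851=2.4095 .$$
The expected maximum cut is therefore at most
$$\tfrac12\big(72+2.4095/0.2554\big)N<40.718\,N.$$
Changing one edge changes the maximum cut by at most one. By concentration, and by coupling the Poisson graph with $G(N,d/N)$, the latter w.h.p. has maximum cut below $40.72\,N$.

Since $0.878\cdot46.39>40.73$, a $0.878$-approximation distinguishes the two models. To bound the degrees, delete all edges at nodes of degree above $\Delta$. For large $\Delta$ this w.h.p. removes fewer than $0.001\,N$ edges, so the gap persists. A query to the resulting graph can be answered with at most $\Delta+1$ original queries. Theorem 1(a) now gives the claim. ∎

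## References

[1] A. Jung, "Clustering in partially labeled stochastic block models via total variation minimization," arXiv:1911.00958, 2019.

[2] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, vol. 84, 2011.

[3] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," in *Proc. STOC*, 2014.

[4] E. Mossel, J. Neeman, and A. Sly, "A proof of the block model threshold conjecture," *Combinatorica*, vol. 38, 2018.

[5] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[6] P. Zhang, C. Moore, and L. Zdeborová, "Phase transitions in semisupervised clustering of sparse networks," *Phys. Rev. E*, vol. 90, 2014.

[7] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

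[8] O. Goldreich and D. Ron, "Property testing in bounded degree graphs," *Algorithmica*, vol. 32, 2002.

[9] A. Czumaj, P. Peng, and C. Sohler, "Testing cluster structure of graphs," in *Proc. STOC*, 2015.

[10] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler, "Spectral clustering oracles in sublinear time," in *Proc. SODA*, 2021.

[11] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres, "Testing graph clusterability: Algorithms and lower bounds," in *Proc. FOCS*, 2018.

[12] M. Wan and L. Xu, "The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale," arXiv:2612.04105, 2026.

[13] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," in *Proc. FOCS*, 2015.

[14] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, vol. 30, 2020.

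[15] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, vol. 2, 2020.

[16] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," in *Proc. NIPS*, 2012.

[17] A. Bogdanov, K. Obata, and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," in *Proc. FOCS*, 2002.

[18] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[19] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, vol. 26, 2016.

[20] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[21] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

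[22] F. Guerra, "Broken replica symmetry bounds in the mean field spin glass model," *Commun. Math. Phys.*, vol. 233, 2003.

[23] S. Franz and M. Leone, "Replica bounds for optimization problems and diluted spin systems," *J. Stat. Phys.*, vol. 111, 2003.
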